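\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bd}{\bar\delta}
\newcommand{\tr}{\operatorname{tr}}
\begin{document}

\title{How fast can multivariate tails become exponential and Gaussian?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Condition a probability density on $\R^n$, $n\ge2$, on a half-space of mass $e^{-t}$, and approximate the result by an affine image of one exponential and $n-1$ normal variables, all independent. Let $\varepsilon(t)$ be the Hellinger error of the best approximation, for the worst half-space. We prove that every density satisfies
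\[
\limsup_{t\to\infty}t\,\varepsilon(t)\ge\frac14\sqrt{\frac{n^2+4n-5}{n^2+4n-3}}.
\]
The Gaussian gives $1/4$. Equality holds for the density proportional to $\exp(-|x|^p)$ with $p=2-4/(n^2+4n-1)$.

The largest errors on consecutive unit intervals of $t$ are never summable. If they are square summable and the support is unbounded, then the half-space depth regions are asymptotically ellipsoids. Parallel statements hold for the local approximation of a continuous function that vanishes at infinity and is positive on a connected set.
\end{abstract}

\section{Introduction}

Fix $n\ge2$ and write points of $\R^n$ as $x=(x_1,z)$, with $z\in\R^m$ and $m=n-1$. Fresen \cite{F} showed that many functions $f$ satisfy
\begin{equation}\label{approx}
\frac{f(y+Tx)}{f(y)}\approx e^{-q(x)},\qquad q(x)=x_1+\tfrac12|z|^2,
\end{equation}
at remote points $y$, for a suitable $T\in GL(n)$, and he gave upper bounds for the error. (His function $\Lambda_n$ is $e^{-q}$ with $z$ rescaled.) We ask how small the error can be if it must be small in all directions at once, and what a very small error says about $f$.

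In one variable the error can vanish, as it does for $e^{-|x|}$. In several variables it can vanish in a single direction. But the level sets of $q$ are paraboloids, while those of a function that decays at infinity have to close up. We show that this imposes an error of order $1/t$, on average, at the level $f=e^{-t}$. For conditional laws we find the best constant. Precise statements are in Section \ref{main}.

\begin{example}\label{ex}
Let $f(x)=\exp(-|x|^p)$ with $1\le p\le2$. For large $r$, put $s=r^p$ and $Ax=r\,(1+x_1/(ps),\,z/\sqrt{ps})$. Then
\[
|Ax|^p=s\Big(1+\frac{2q}{ps}+\frac{x_1^2}{p^2s^2}\Big)^{p/2}=s+q+\frac{\rho_p}{s}+O(s^{-2}),\qquad
\rho_p=\frac{x_1^2+(p-2)q^2}{2p},
\]
uniformly on compact sets. The choice $p=1$ makes the profile along the $x_1$ axis exactly exponential, and $p=2$ makes the transverse profile exactly normal. No choice does both. It will turn out that in the plane the best compromise is $p=18/11$, and that no density on $\R^2$ has a smaller constant.
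\end{example}

\subsection{Interpretation: conditioning on rare events}

The probabilistic form of (\ref{approx}) says that a random vector conditioned on a remote half-space is nearly an affine image of independent exponential and normal variables. Balkema and Embrechts \cite{BE} call these conditional laws high risk scenarios and call the limit Gauss-exponential. They describe its symmetries and exhibit large classes of densities in its domain of attraction. Related limit theorems are due to Barbe \cite{Ba}. Katsevich and Katsevich \cite{KK} bound the total variation error of such approximations from above in growing dimension, and show by an example that their remainder estimate for the rare event probability is tight.

In one dimension, Hall \cite{Ha} proved that the maximum of $N$ normal variables approaches its limit at the rate $1/\log N$. This slowness depends on the distribution: rates are governed by a second order condition \cite{dHR}, and they can be much faster. The edge of a sample of size $N$ corresponds to $t=\log N$. Our results therefore say that in two or more dimensions no density improves on Hall's order of magnitude uniformly over half-spaces. We know of no earlier lower bound that applies to all densities.

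\subsection{Interpretation: a curvature flow}

If (\ref{approx}) is very accurate, then the level sets of $f$ expand with a speed nearly proportional to the power $1/(n+1)$ of their Gauss curvature. Read from the outside inwards, this is the affine normal flow, which makes convex bodies ellipsoidal \cite{An} and increases their volume product \cite{St}. This picture suggests our rigidity theorem, and we borrow the volume product as a monotone quantity from \cite{St}. The main difficulty is that the errors are measured only on tiny neighborhoods, and could accumulate around a level set. Lemma \ref{osc} controls this accumulation.

\subsection{Further discussion}

For $f(x)=\exp(-\|x\|^p)$, where the unit sphere of the norm is smooth and positively curved, the homotheticity theorem of \cite{F} gives an error $O(t^{-1/2})$. This just fails to be square summable, and Theorem \ref{fun} shows that the exponent $1/2$ cannot be improved unless the norm is Euclidean.

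Our probabilistic conclusions concern the regions of half-space depth, which are the floating bodies of a measure \cite{NSW}. Singha, Kratz and Vadlamani \cite[Theorem 2.2]{SKV} show that asymptotic elliptical symmetry passes from a density to its depth. In our results no symmetry is assumed.

\section{\label{main}Main results}

Let $B$ be the closed Euclidean unit ball. Sets $S_t\subset\R^n$ are \emph{asymptotically ellipsoidal} if there are points $a_t$ and origin-centered ellipsoids $\mathcal E_t$ with $\mathcal E_t\subseteq S_t-a_t\subseteq(1+o(1))\mathcal E_t$ as $t\to\infty$.

Call $f:\R^n\to[0,\infty)$ \emph{admissible} if it is continuous, tends to $0$ at infinity, and $\{f>0\}$ is nonempty and connected. Put $g=-\log f$ and, for large $t$ and large integers $k$,
\[
\delta(t)=\sup_{g(y)=t}\ \inf_{T\in GL(n)}\ \sup_{x\in B}|g(y+Tx)-g(y)-q(x)|,\qquad \delta_k=\sup_{k\le t\le k+1}\delta(t).
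\]

\begin{theorem}[functions]\label{fun}
Let $n\ge2$ and let $f$ be admissible with $\delta(t)\to0$.

(i) For all large $t$ we have $\sum_{k\le t}\delta_k\ge c\log t$, where $c>0$ depends only on $n$.

(ii) If $\sum\delta_k^2<\infty$ and $\{f>0\}$ is unbounded, then the sets $\{f\ge e^{-t}\}$ are asymptotically ellipsoidal.
\end{theorem}

We identify absolutely continuous measures with their densities. Let $\lambda=(2\pi)^{-m/2}e^{-q}$ and $H_0=\{x_1\ge0\}$, and let $\gamma=\lambda1_{H_0}$ be the Gauss-exponential law. For an absolutely continuous probability measure $\mu$ and a closed half-space $H$, let $\mu_H$ be $\mu$ conditioned on $H$. Define
\[
\varepsilon(t)=\sup_{\mu(H)=e^{-t}}\ \inf_{A}\big\|\sqrt{\mu_H}-\sqrt{A_*\gamma}\big\|_{L^2(dx)},\qquad \varepsilon_k=\sup_{k\le t\le k+1}\varepsilon(t),
\]
where $A$ runs over the affine bijections with $AH_0=H$. The \emph{depth} of a point $y$ is $D(y)=\min\{\mu(H):y\in H\}$.

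\begin{theorem}[half-spaces]\label{half}
Let $n\ge2$ and let $\mu$ be an absolutely continuous probability measure on $\R^n$ with $\varepsilon(t)\to0$.

(i) For all large $t$ we have $\sum_{k\le t}\varepsilon_k\ge c\log t$, where $c>0$ depends only on $n$.

(ii) If $\sum\varepsilon_k^2<\infty$ and $\mu$ has unbounded support, then the sets $\{D\ge e^{-t}\}$ are asymptotically ellipsoidal.
\end{theorem}

The same proof works with total variation in place of Hellinger distance. For the Hellinger distance we can find the best constant. Define a norm on $\R^2$ by
\[
N(\alpha,\beta)=\tfrac12\sqrt{\alpha^2+\kappa(\alpha-\beta)^2},\qquad \kappa=\frac{m(m+6)}8 .
\]
On the line $\alpha+\beta=1$ it attains its minimum $c_n$ only at $\beta=1/p_n$, where
\[
c_n=\frac14\sqrt{\frac{n^2+4n-5}{n^2+4n-3}},\qquad p_n=2-\frac4{n^2+4n-1}.
\]

\begin{theorem}[the sharp constant]\label{sharp}
Let $n\ge2$ and let $\mu$ be an absolutely continuous probability measure on $\R^n$.

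(i) $\limsup_{t\to\infty}t\,\varepsilon(t)\ge c_n$.

(ii) If $\mu$ is proportional to $\exp(-|x|^p)$ with $1\le p\le2$, then $t\,\varepsilon(t)\to N(1-1/p,1/p)$. This limit is $c_n$ for $p=p_n$ and $1/4$ for $p=2$.

(iii) If equality holds in (i), then the sets $\{D\ge e^{-t}\}$ are asymptotically ellipsoidal and have volume $t^{n/p_n+o(1)}$.
\end{theorem}

Thus the Gaussian is not optimal in any dimension, although its constant is asymptotically optimal as $n\to\infty$. The last result shows that the hypotheses of the two rigidity statements are needed.

\begin{proposition}[other shapes]\label{shapes}
Let $K$ be a convex body with $0$ in its interior and with $C^3$ boundary of positive curvature. Let $b:[0,\infty)\to[1,\infty)$ be $C^1$ with $1/(2b)\le b'\le1$. There is an admissible log-concave probability density, with $\delta(t)+\varepsilon(t)=O(1/b(t))$, whose level sets are dilates of $K$ and whose depth regions are asymptotically dilates of $K$. Its support is unbounded if and only if $\int_0^\infty b^{-2}=\infty$.
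\end{proposition}

With $b(t)^2=(t+3)\log(t+3)$, every such shape occurs with unbounded support and error $O((t\log t)^{-1/2})$. With $b(t)=t+1$, every such shape occurs with bounded support and error $O(1/t)$.

\section{Proofs}

The positive constants $c,C$ depend only on $n$ unless indicated otherwise. We use standard facts on convex bodies from \cite{Sch}, including John's theorem, and the following two results. Let $K^\circ$ denote the polar of $K$ about its Santal\'o point.
\begin{itemize}
\item The affine invariant $|K||K^\circ|$ is continuous and lies between $c$ and $|B|^2$. It equals $|B|^2$ only for ellipsoids (Blaschke, Santal\'o, Petty).
\item If $0$ is interior to $K$ and the surface area measure of $K$ is a constant multiple of $h_K^{-n-1}d\theta$, where $h_K$ is the support function, then $K$ is an ellipsoid. This is Petty's characterization \cite{Pe}. No smoothness need be assumed, by Caffarelli's regularity theory \cite{Ca}; see \cite[Section 10.5]{Sch}.
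\end{itemize}

We begin with the setting of Theorem \ref{fun}. A \emph{chart at $y$ with error $\eta$} is an affine bijection $A$ such that $A0=y$ and $|g\circ A-g(y)-q|\le\eta$ on $B$. For $k\le t<k+1$ put $\bd(t)=e^{-k}+\max_{|j-k|\le5}\delta_j$. The first lemma is a smoothing of Whitney type.

\begin{lemma}\label{smooth}
There are $t_0$ and a smooth function $G$ on $\{t_0<g<\infty\}$ with the following property. If $t$ is large, $|g(y)-t|\le1$, and $A$ is a chart at $y$ with error $\eta\le c$, then
\[
\|G\circ A-g(y)-q\|_{C^3(B/2)}\le C(\eta+\bd(t)).
\]
\end{lemma}

\begin{proof}
Let $A,A'$ be charts at $y,y'$ with errors at most $\eta\le c$, and suppose that $Ax=A'x'$ with $x,x'\in B/2$. Let $S$ be the linear part of $A^{-1}A'$. Suppose $\|S\|\ge1$, and take a unit vector $w$ with $|Sw|=\|S\|$. For $|s|\le1/(2\|S\|)$, reading $g$ in both charts gives
\[
|q(x+sSw)-q(x)|\le|q(x'+sw)-q(x')|+4\eta\le C/\|S\|+4\eta .
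\]
Since $q$ is constant on no segment, compactness shows that the maximum of the left side over $s$ is bounded below. Hence $\|S\|\le C$, and by symmetry $\|S^{-1}\|\le C$.

The quadratic polynomials $Q_A=g(y)+q\circ A^{-1}$ and $Q_{A'}$ therefore differ by at most $2\eta$ on $A(x+cB)$. So
\begin{equation}\label{compare}
\|(Q_A-Q_{A'})\circ A\|_{C^3(B)}\le C\eta .
\end{equation}

Take $t_0$ large. At each $y$ with $t_0\le g(y)<\infty$, choose a chart $A_y$ with error at most $\delta(g(y))+e^{-g(y)-4}$. For a small constant $r$, choose a maximal family $(A_j)$ of these charts with the sets $A_j(rB)$ disjoint. Each $A_y(rB)$ meets some $A_j(rB)$, so that $y\in A_j(CrB)\subset A_j(B/4)$.

For a chart $A$ as in the statement, comparison of volumes shows that at most $C$ of the sets $A_j(B/2)$ meet $A(B/2)$. Their centers have levels within $4$ of $t$, since $|q|\le1$ on $B$. Hence their errors are at most $\bd(t)$.

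Let $\chi\ge0$ be smooth, equal to $1$ on $B/4$ and supported in $B/2$. Put $\chi_j=\chi\circ A_j^{-1}$ and $G=\sum\chi_jQ_{A_j}/\sum\chi_j$. On $B/2$ the functions $\chi_j\circ A$ have bounded derivatives and their sum is at least $1$. Now apply (\ref{compare}) to $G-Q_A=\sum\chi_j(Q_{A_j}-Q_A)/\sum\chi_j$.
\end{proof}

Fix $t_1$ so large that, where $t_1\le g<\infty$, we have $|G-g|<1/2$, $\nabla G\ne0$, and $G''>0$ on $\nabla G^\perp$. For $t>t_1+1$ let
\[
K_t=\{g\le t_1\}\cup\{t_1\le g<\infty,\ G\le t\}.
\]
This is a compact smooth domain whose boundary $\Sigma_t$ is positively curved, so its components are convex. Each component meets $\{g\le t_1\}$, because $G$ has no local minimum elsewhere. The set $\{g\le t_1\}$ lies in a compact connected subset of $\{f>0\}$. So for large $t$ the set $K_t$ is a convex body, and
\begin{equation}\label{sandwich}
K_{t-1}\subseteq\{g\le t\}\subseteq K_{t+1}.
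\end{equation}

Let $x(\theta,t)\in\Sigma_t$ be the point with outer unit normal $\theta$. Let $h(\theta,t)$ be the support function of $K_t$ and $F(\theta,t)$ the reciprocal Gauss curvature, and put $v=\partial_th=1/|\nabla G|$. These functions are smooth. Define
\[
X=-\log v,\qquad Y=\frac1m\log F,\qquad \alpha=\partial_tX,\qquad\beta=\partial_tY,\qquad \phi=vF^{1/(n+1)} .
\]
In terms of $G$ at the point $x(\theta,t)$,
\begin{equation}\label{XY}
X=\log|\nabla G|,\qquad X-Y=\frac1m\log\det\big(G''|_{\theta^\perp}\big).
\end{equation}
For a vector $w$ tangent to $\Sigma_t$ write $\|w\|=G''(w,w)^{1/2}$. We claim that, for all such $w$,
\begin{equation}\label{local}
|\alpha|+|\beta|\le C\bd,\qquad |G'''(w,w,w)|\le C\bd\|w\|^3,\qquad|\partial_w\log\phi|\le C\bd\|w\| .
\end{equation}

To see this, let $\xi=\partial_tx(\theta,t)$. Differentiating $G=t$ and $\nabla G=e^X\theta$ gives $G'(\xi)=1$ and $G''\xi=\alpha\nabla G$, and these equations determine $\xi$ and $\alpha$. By (\ref{XY}), $\alpha-\beta=m^{-1}\sum_iG'''(\xi,w_i,w_i)$, where $(w_i)$ is a $\|\cdot\|$-orthonormal tangent basis. Also
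\[
\phi^{-n-1}=|\nabla G|^2\det\big(G''|_{\theta^\perp}\big)=-\det\begin{pmatrix}0&\nabla G^T\\ \nabla G&G''\end{pmatrix}.
\]
So $\alpha$ and $\beta$ are unchanged by an affine change of variables, and $\phi$ is multiplied by a constant. We may therefore check (\ref{local}) in a chart. For the function $q$ we have $\alpha=\beta=0$, $q'''=0$ and $\phi\equiv1$, so the claim follows from Lemma \ref{smooth}.

\medskip
\begin{proof}[Proof of Theorem \ref{fun}(i)]
Let $V=|K_t|$ and $u=V'/V$, and place the origin inside $K_t$. We have $V'=\int vF\,d\theta$ and $nV=\int hF\,d\theta$. Differentiating the second identity gives $V'=\int\beta hF\,d\theta$, so $u\le n\max\beta$. On the other hand, $vF=e^{-X-Y}F^{n/m}$, and $\int F^{n/m}\ge c(\int F)^{n/m}\ge cV$ by Jensen's inequality and the isoperimetric inequality. Thus
\begin{equation}\label{key}
c\exp\big(-\max_\theta(X+Y)\big)\le u\le C\bd .
\end{equation}
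Let $S(t)$ be the integral of $\bd$ from a fixed large level to $t$. By (\ref{local}), $\max_\theta(X+Y)\le CS+O(1)$. So (\ref{key}) shows that $(e^{CS})'$ is bounded below by a positive number, and $S(t)\ge C^{-1}\log t-O(1)$. Finally $S(t)\le11\sum_{k\le t}\delta_k+O(1)$.
\end{proof}

\begin{lemma}\label{osc}
Let $\omega(t)=\log(\max_{\Sigma_t}\phi/\min_{\Sigma_t}\phi)$. If $u(t)\ge C\bd(t)^2$, then $\omega(t)\le C\bd(t)/\sqrt{u(t)}$.
\end{lemma}

\begin{proof}
By affine invariance we may assume $B\subseteq K_t\subseteq nB$. Let $k_\Sigma$ be the sum of the principal curvatures of $\Sigma_t$. Monotonicity of mixed volumes bounds both the area of $\Sigma_t$ and the integral of $k_\Sigma$, so $\int_{\Sigma_t}k_\Sigma^{1/3}\le C$. Since $\int_{\Sigma_t}v=V'\ge cu$, there is a point $x_0\in\Sigma_t$ at which $v\ge cu\,k_\Sigma^{1/3}$.

Let $\Pi$ be a two-dimensional plane through $0$ and $x_0$. The closed convex curve $\Pi\cap\Sigma_t$ has length at most $C$. Let $w$ be its Euclidean unit tangent and $k=G''(w,w)/|\nabla_\Pi G|$ its curvature. In orthonormal coordinates on $\Pi$, with subscripts denoting derivatives, put
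\[
J=G_1^2G_{22}-2G_1G_2G_{12}+G_2^2G_{11}=|\nabla_\Pi G|^2G''(w,w).
\]
Choose the coordinates so that $w$ is the second basis vector at a given point. There $G_2=0$ and $\partial_2J=G_1^2G_{222}$. Hence, by (\ref{local}),
\[
|\partial_w\log J|=\frac{|G'''(w,w,w)|}{G''(w,w)}\le C\bd\|w\| .
\]
The function $\psi=J^{-1/6}$ satisfies $\psi\|w\|=k^{1/3}$, and therefore $|\partial_w\psi|\le C\bd k^{1/3}$. Since $\oint k=2\pi$, H\"older's inequality gives $\oint k^{1/3}\le C$. So $\psi$ varies by at most $C\bd$ along the curve.

At $x_0$ we have $J\le k_\Sigma/v^3$, so $\psi(x_0)\ge c\sqrt u$. If $u\ge C\bd^2$ with $C$ large, it follows that $\psi\ge c\sqrt u/2$ on the whole curve. Then
\[
\oint\|w\|=\oint k^{1/3}/\psi\le C/\sqrt u .
\]
These curves cover $\Sigma_t$ and all pass through $x_0$. Integrating the last inequality of (\ref{local}) along them proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{fun}(ii)]
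The union of the $K_t$ is the unbounded set $\{f>0\}$. By convexity $V\to\infty$, that is, $\int^\infty u=\infty$. Let
\[
W(t)=|K_t^\circ|=\min_{a\in\operatorname{int}K_t}\frac1n\int(h-\langle a,\theta\rangle)^{-n}d\theta .
\]
The minimum is nondegenerate, so $W$ is smooth. At a given $t$, move the origin to the minimizer, which is the Santal\'o point. Then $W'=-\int vh^{-n-1}d\theta$.

Put $\sigma=hF^{1/(n+1)}$ and $Z=\int F^{n/(n+1)}d\theta$, and let $\E$ denote the mean with respect to $Z^{-1}F^{n/(n+1)}d\theta$. Then
\begin{equation}\label{four}
nV=Z\,\E\sigma,\quad nW=Z\,\E\sigma^{-n},\quad V'=Z\,\E\phi,\quad -W'=Z\,\E[\phi\sigma^{-n-1}].
\end{equation}
Consequently
\begin{equation}\label{Gamma}
-\frac{W'}W\ge e^{-\omega}\,\Gamma u,\qquad\text{where}\quad \Gamma=\frac{\E\sigma\;\E\sigma^{-n-1}}{\E\sigma^{-n}} .
\end{equation}
With $\bar\sigma=\sigma/\E\sigma$, Jensen's inequality gives $\Gamma\ge(\E\bar\sigma^{-n})^{1/n}\ge1$. Let $\Phi=\log(|B|^2/(VW))$, so that $0\le\Phi\le C$.

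We claim that for each $\eta>0$ there is $\eta'>0$ such that $\Phi\ge\eta$ implies $\Gamma\ge1+\eta'$. Otherwise there is a sequence of bodies with $\Phi\ge\eta$ and $\Gamma\to1$, and hence $\E\bar\sigma^{-n}\to1$. For each $\epsilon>0$,
\[
|s-s^{-n}|\le\epsilon+C_\epsilon\big(s^{-n}-1+n(s-1)\big)\qquad(s>0),
\]
so $\E|\bar\sigma-\bar\sigma^{-n}|\to0$. Thus the total variation distance between the probability measures $hF\,d\theta/(nV)$ and $h^{-n}d\theta/(nW)$ tends to $0$.

This distance is invariant under linear maps of the body. By John's theorem we may assume that the bodies converge to a body $K$, whose Santal\'o point is then $0$. Surface area measures are weakly continuous, so that of $K$ is a multiple of $h_K^{-n-1}d\theta$. Hence $K$ is an ellipsoid. This contradicts $\Phi\ge\eta$ and proves the claim.

Fix $\eta>0$. By Lemma \ref{osc} there is $M$ such that $e^{-\omega}(1+\eta')\ge1+\eta'/2$ outside the set $I=\{t:u<M\bd^2\}$. The hypothesis gives $\int_Iu<\infty$. Since $\Phi'=-W'/W-u$, we have $\Phi'\ge-u$ always. By (\ref{Gamma}), we have $\Phi'\ge\eta'u/2$ when $t\notin I$ and $\Phi\ge\eta$.

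Suppose that $\Phi(t_2)\ge2\eta$, where $t_2$ is so large that $\int_{I\cap[t_2,\infty)}u<\eta$. For as long as $\Phi\ge\eta$,
\[
\Phi(t)>\eta+\frac{\eta'}2\int_{[t_2,t]\setminus I}u .
\]
So this holds for all $t\ge t_2$, and $\Phi\to\infty$, which is impossible. Therefore $\Phi\to0$.

By compactness and the equality case of the Blaschke--Santal\'o inequality, the $K_t$ are asymptotically ellipsoidal. By (\ref{key}), the nested convex bodies $K_{t-1}\subseteq K_{t+1}$ have volume ratio tending to $1$. The result now follows from (\ref{sandwich}).
\end{proof}

We turn to half-spaces. The affine maps
\[
\tau_{s,a}(x_1,z)=\big(x_1+s-\langle a,z\rangle-\tfrac12|a|^2,\ z+a\big),\qquad s\in\R,\ a\in\R^m,
\]
form a group, preserve volume, and satisfy $q\circ\tau_{s,a}=q+s$. These symmetries appear in \cite{BE} and \cite{F}. For $\tau=\tau_{s,a}$ put
\[
H_\tau=H_{s,a}=\tau H_0=\{x:q(x)-\tfrac12|z-a|^2\ge s\},\qquad \|\rho\|_\tau=\tfrac12\|\rho\circ\tau\|_{L^2(\gamma)} .
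\]
We write $\|\cdot\|_0$ when $\tau$ is the identity. Note that $\lambda(H_{s,a})=e^{-s}$, and that every other half-space has infinite $\lambda$-measure.

For each $H$ with $\mu(H)=e^{-t}$, fix a map $A_H$ whose Hellinger error is at most $\varepsilon(t)+e^{-t}$. Given $H$, write $A=A_H$ and $\nu=e^t(A^{-1})_*\mu$. Given also $\tau$, write $A'=A_{AH_\tau}$ and define a quadratic polynomial $P_\tau$ by
\[
\nu(H_\tau)\,(A^{-1}A')_*\gamma=e^{-P_\tau}\lambda\quad\text{on }H_\tau .
\]
Up to an additive constant, $q+P_\tau$ equals $q\circ A'^{-1}\circ A$. In particular it is convex and has singular Hessian. The next lemma shows that the approximation on $H$ extends beyond $H$.

\begin{lemma}\label{extend}
Let $R\ge1$ and $t>R+1$. Suppose that $\varepsilon(t')+e^{-t'}\le\eta\le c_R$ whenever $|t'-t|\le R+1$, and put $\rho=(2/\eta)(1-\sqrt{\nu/\lambda})$. Then, for $\tau=\tau_{s,a}$ with $|s|,|a|\le R$:

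(a) the coefficients of $P_\tau$ are $O_R(\eta)$, and $\partial_1^2P_\tau=O_R(\eta^2)$;

(b) $\int_{H_\tau}|\nu-\lambda|\le C_R\eta$;

(c) $\|\rho-P_\tau/\eta\|_\tau\le1+C_R\eta$.
\end{lemma}

\begin{proof}
Let $\mathcal U$ be the set of $\tau$ in the given range for which $|\log(\nu(H_\tau)/\lambda(H_\tau))|\le1$. It is closed and contains the identity. Take $\tau\in\mathcal U$ and write $P=P_\tau$. The hypothesis applies to $AH_\tau$, so
\begin{equation}\label{hell}
\big\|\sqrt\nu-e^{-P/2}\sqrt\lambda\big\|_{L^2(H_\tau)}\le\eta\sqrt{\nu(H_\tau)},\qquad\int_{H_\tau}|\nu-e^{-P}\lambda|\le C_R\eta .
\end{equation}
The same holds on $H_0$ with $P=0$.

All the half-spaces in our range contain a common unit ball $B'$, and so $\int_{B'}|e^{-P}-1|\le C_R\eta$. A quadratic polynomial has at least half of its maximum modulus on a fixed proportion of $B'$. Hence the coefficients of $P$ are $O_R(\eta)$. Singularity of the Hessian of $q+P$ then gives $\partial_1^2P=O_R(\eta^2)$. This is (a).

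On $H_\tau$ we have $q\ge c_R|x|-C_R$. The function $q+P$ is convex and is close to $q$ on a large fixed ball, so it satisfies a bound of the same form. Therefore
\[
\int_{H_\tau}|e^{-P}-1|\lambda\le C_R\eta,\qquad\int_{H_\tau}|e^{-P/2}-1+P/2|^2\lambda\le C_R\eta^4 .
\]
With (\ref{hell}), the first estimate gives (b), and the second then gives (c). By (b), $\mathcal U$ is relatively open, so it is the whole range.
\end{proof}

\begin{proof}[Proof of Theorem \ref{half}]
The depth $D$ is continuous and tends to $0$ at infinity. Its upper level sets are convex, and it is positive in the interior of the convex hull of the support. So $D$ is admissible, and $\{D>0\}$ is unbounded if the support is. We show that, for a suitable $R=R(n)$ and under the hypothesis of Lemma \ref{extend},
\begin{equation}\label{depth}
|\log D(Ax)+t+q(x)|\le C\eta\qquad(|x|\le3).
\end{equation}

The number $e^tD(Ax)$ is the minimum of $\nu(H')$ over half-spaces $H'$ with $x\in\partial H'$. Consider first those of the form $H_{s,a}$ with $|a-z|<1$. For these, $s=q(x)-|a-z|^2/2$, and by (b) the infimum of $\nu(H')$ is $e^{-q(x)}+O(\eta)$.

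The remaining pairs $(x,H')$ form a compact set, on which $e^{q(x)}\lambda(H')\ge e^{1/2}$. Hence there is $r=r(n)$ such that $e^{q(x)}\lambda(H'\cap rB)>3/2$ for all of them. If $R\ge r$, then $rB\subset H_{-R,0}$, and (b) shows that these half-spaces do not attain the minimum. This proves (\ref{depth}).

Now let $D(y)=e^{-t}$, and take $H$ with $y\in\partial H$ and $\mu(H)=e^{-t}$. Then $y=A(0,z_0)$ for some $z_0$. If $|z_0|\ge1$, then $(0,z_0)\in H_{1/2,a}$ with $a=z_0/|z_0|$. This half-space has $\nu$-measure $e^{-1/2}+O(\eta)<1$, contrary to the definition of $D(y)$. So $|z_0|<1$.

The map $\tau=\tau_{|z_0|^2/2,z_0}$ sends $0$ to $(0,z_0)$ and $B$ into $3B$. By (\ref{depth}), $A\tau$ is a chart for $-\log D$ at $y$ with error $C\eta$. The function $D$ therefore satisfies
\begin{equation}\label{transfer}
\delta(t)\le C\sup_{|t'-t|\le R+1}\big(\varepsilon(t')+e^{-t'}\big),
\end{equation}
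and both assertions follow from Theorem \ref{fun}.
\end{proof}

For the sharp constant we need a linear problem. Let $\cP$ be the space of polynomials of degree at most two with no $x_1^2$ term. It is invariant under every $\tau$. Let $\Delta$ be the Laplacian in $z$, and define
\[
LP=\Big(\partial_1P(0),\ \partial_1P(0)-\frac1m\Delta P\Big)\in\R^2\qquad(P\in\cP).
\]
Let $\cR$ be the set of functions $\rho$ with $\min_{P\in\cP}\|\rho-P\|_\tau\le1$ for every $\tau$, and let $\cR_0=\{\rho\in\cR:\|\rho\|_0\le1\}$. The set $\cR$ is convex and invariant under every $\tau$.

For $\rho\in\cR_0$, the best polynomial on $H_\tau$ is bounded in $L^2$ on a ball in $H_0\cap H_\tau$. So its coefficients are bounded, uniformly in $\rho$ and locally uniformly in $\tau$. It follows that $\cR_0$ is bounded and weakly sequentially compact in $L^2_{\rm loc}$.

We shall use the Laguerre and Hermite polynomials
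\[
\psi_1=x_1^2-4x_1+2,\quad\psi_2=(x_1-1)(|z|^2-m),\quad\psi_3=|z|^4-2(m+2)|z|^2+m(m+2).
\]
In $L^2(\gamma)$ they are orthogonal to each other and to $\cP$, and their squared norms are $4$, $2m$ and $8m(m+2)$. Also $\psi_3e^{-|z|^2/2}=\Delta^2e^{-|z|^2/2}$.

\begin{lemma}\label{linear}
Let $R_j\to\infty$, $\rho_j\in\cR_0$ and $P_j\in\cP$, with $\|\rho_j-P_j\|_{\tau_{R_j,0}}\le1$. Then $\limsup_jN(LP_j)/R_j\le1$.
\end{lemma}

\begin{proof}
The average of $\rho_j(\cdot+se_1)$ over $0\le s\le R_j$ belongs to $\cR$. Subtract some $S_j\in\cP$ from it to obtain $\bar\rho_j\in\cR_0$. Both $\rho_j$ and $(\rho_j-P_j)(\cdot+R_je_1)$ lie in $\cR_0$. Therefore
\[
\partial_1\bar\rho_j=R_j^{-1}P_j(\cdot+R_je_1)-\partial_1S_j+O(1/R_j)\quad\text{in }L^2_{\rm loc}.
\]
The polynomial on the right belongs to $\cP$, and $L$ maps it to $LP_j/R_j$. From any subsequence we can extract one along which $\bar\rho_j$ converges weakly to some $\rho\in\cR_0$. Then $\partial_1\rho=P\in\cP$ and $LP_j/R_j\to LP$. It suffices to prove $N(LP)\le1$.

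Integrating in $x_1$, we have modulo $\cP$
\[
\rho=\tfrac12x_1^2\big(\alpha_0+\langle\zeta,z\rangle\big)+\tfrac12q\,\langle Mz,z\rangle+U(z)
\]
for a number $\alpha_0$, a vector $\zeta$, a symmetric matrix $M$ and a function $U$. Here $LP=(\alpha_0,\alpha_0-\tr M/m)$. For every $a$, the function $\rho_a=\rho\circ\tau_{0,a}$ is within distance $2$ of $\cP$ in $L^2(\gamma)$. Its inner product with $\psi_1$ is $2(\alpha_0+\langle\zeta,a\rangle)$. This must be bounded in $a$, so $\zeta=0$. Modulo $\cP$ we now have
\[
\rho_a=\tfrac12\alpha_0x_1^2+\tfrac12x_1\langle Mz,z\rangle+\tfrac14|z|^2\langle Mz,z\rangle+\tfrac12|z|^2\langle Ma,z\rangle+U(z+a).
\]

Let $\widetilde U(a)=\int U(z+a)\,d\gamma$. This is smooth, because every translate of $U$ is in $L^2(\gamma)$. The cubic Hermite polynomials $-e^{|z|^2/2}\partial_{z_i}\Delta e^{-|z|^2/2}$ are orthogonal to $\cP$. Their inner products with $\rho_a$ form the vector field
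\[
\Xi(a)=(m+2)Ma+\nabla\Delta\widetilde U(a),
\]
which is therefore bounded on $\R^m$. Using $\Delta^2(|z|^2\langle Mz,z\rangle)=8(m+2)\tr M$, we also find
\[
\langle\rho_a,\psi_1\rangle=2\alpha_0,\qquad\langle\rho_a,\psi_2\rangle=\tr M,
\]
\[
\langle\rho_a,\psi_3\rangle=2(m+2)\tr M+\Delta^2\widetilde U(a)=(m+2)\tr M+\operatorname{div}\Xi(a).
\]
The divergence of a bounded field has mean tending to $0$ over large balls. Hence $\sup_a|\langle\rho_a,\psi_3\rangle|\ge(m+2)|\tr M|$. Bessel's inequality now gives
\[
4\ge\alpha_0^2+\frac{(\tr M)^2}{2m}+\frac{(m+2)(\tr M)^2}{8m}=\alpha_0^2+\kappa\Big(\frac{\tr M}m\Big)^2=4N(LP)^2 .
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
(i) We may assume that $\ell_0=\limsup t\varepsilon(t)$ is finite. Fix $\ell>\ell_0$ and put $\eta=\ell/t$. For each fixed $R$, Lemma \ref{extend} applies once $t$ is large. Construct $G$, $K_t$, $X$, $Y$ from $f=D$. By (\ref{transfer}), $\bd(t)=O(1/t)$. Our goal is the estimate
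\begin{equation}\label{goal}
\max_\theta N\big(X(\theta,t),Y(\theta,t)\big)\le(\ell_0+o(1))\log t .
\end{equation}

For each $(\theta,t)$ choose a half-space $H$ with inner normal $\theta$ and mass $e^{-t}$, and let $A=A_H$. The gradient of $Q=q\circ A^{-1}$ at $A0$ is a positive multiple of $\theta$. Let $\Theta(\theta,t)$ be the pair $(X,Y)$ given by the formulas (\ref{XY}) for $Q$ at $A0$. Differences of such pairs, for a fixed $\theta$, are affine invariant. They may thus be computed in the coordinates given by $A$, in which $\theta$ becomes $e_1$ and $\Theta(\theta,t)$ becomes $(0,0)$.

By (\ref{depth}) and Lemma \ref{smooth}, $G\circ A-t\to q$ in $C^3(B/2)$. The point $A^{-1}x(\theta,t)$ maximizes $x_1$ on the convex set $A^{-1}K_t$, so it tends to $0$. Hence, uniformly in $\theta$,
\begin{equation}\label{close}
(X,Y)(\theta,t)=\Theta(\theta,t)+o(1).
\end{equation}

Fix a positive integer $R$. By Lemma \ref{extend}(b), the half-space chosen for $(\theta,t+R)$ is $AH_{s,0}$ with $s=R+O_R(\eta)$. Let $P=P_{\tau_{s,0}}$, and let $P^*\in\cP$ be $P$ with its $x_1^2$ term removed. In our coordinates, $\Theta(\theta,t+R)$ is computed from $q+P$ at its minimum point on $\{x_1=s\}$. That point is $Re_1+O_R(\eta)$. By Lemma \ref{extend}(a),
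\[
\Theta(\theta,t+R)-\Theta(\theta,t)=LP^*+O_R(\eta^2).
\]
Consider the finite number
\[
d_R=\limsup_{t\to\infty}\ \sup_\theta\ \eta^{-1}N\big(\Theta(\theta,t+R)-\Theta(\theta,t)\big),
\]
and take a sequence $(\theta,t)$ that attains it. By Lemma \ref{extend}(a) and (c), we can pass to a subsequence on which $P^*/\eta$ converges and $\rho$ converges weakly in $L^2_{\rm loc}$. The same two statements, with lower semicontinuity of the norms, show that the limits $P_R\in\cP$ and $\rho_R$ satisfy
\[
\rho_R\in\cR_0,\qquad\|\rho_R-P_R\|_{\tau_{R,0}}\le1,\qquad N(LP_R)=d_R .
\]
So $\limsup_Rd_R/R\le1$ by Lemma \ref{linear}.

Add up the increments of $\Theta$ in steps of length $R$, starting from a bounded range of levels. With (\ref{close}) this gives $\max_\theta N(X,Y)\le(d_R/R+o(1))\,\ell\log t$. Letting $R\to\infty$ and $\ell\downarrow\ell_0$ proves (\ref{goal}).

By (\ref{key}), there is a direction $\theta_t$ at which $X+Y\ge\log t-O(1)$. Since $N(X,Y)\ge c_n|X+Y|$, we conclude that $\ell_0\ge c_n$.

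\smallskip
(ii) Use the notation of Example \ref{ex}, with $H=\{x_1\ge r\}$. On $H_0$ the convex function $\Psi=|Ax|^p-s$ satisfies $|\Psi-q|\le C(1+|x|)^4/s$, and hence also $\Psi\ge c|x|-C$ for large $s$. Thus $t=-\log\mu(H)=s+O(\log s)$. By dominated convergence,
\[
\sqrt{(A^{-1})_*\mu_H/\gamma}=1-\frac{\rho_p-\int\rho_p\,d\gamma}{2t}+o(1/t)\quad\text{in }L^2(\gamma).
\]

In particular $\varepsilon(t)=O(1/t)$. As in the proof of Lemma \ref{extend}, every approximation with error $O(1/t)$ has the form $e^{-P}\gamma$ in these coordinates, with $P=O(1/t)$ and $\partial_1^2P=O(t^{-2})$, and it can be linearized in $P$. Conversely, for $b\in\R$, $a,\zeta\in\R^m$ and symmetric $M$, the maps
\[
(x_1,z)\mapsto\big((1+b/t)x_1,\ z+(a+x_1\zeta+Mz/2)/t\big)
\]
preserve $H_0$. They change $q$ by $t^{-1}(bx_1+\langle a+x_1\zeta+Mz/2,z\rangle)$ to first order, and this gives every element of $\cP$ up to a constant. Therefore $t\varepsilon(t)\to\min_{P\in\cP}\|\rho_p-P\|_0$.

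With $\alpha=1-1/p$ and $\beta=1/p$, we have modulo $\cP$
\[
\rho_p=\frac\alpha2\psi_1+\frac{\alpha-\beta}2\psi_2+\frac{\alpha-\beta}8\psi_3 .
\]
The $\|\cdot\|_0$ norm of the right side is $N(\alpha,\beta)$.

\smallskip
(iii) Suppose $\ell_0=c_n$, and write $p=p_n$. By (\ref{goal}), $\max_\theta(X+Y)\le(1+o(1))\log t$. So $u\ge t^{-1-o(1)}$ by (\ref{key}), and $\omega\to0$ by Lemma \ref{osc}. Since $N$ has a unique minimizer on the line $\alpha+\beta=1$, we also have $(X,Y)(\theta_t,t)/\log t\to(1-1/p,1/p)$. As $\log\phi=-X+mY/(n+1)$, it follows that, uniformly on $\Sigma_t$,
\[
\phi=t^{r-1+o(1)},\qquad r=\frac{2n}{(n+1)p}.
\]

We now use (\ref{four}), the bounds $c\le VW\le C$, and the inequality $(\E\sigma)^n\,\E\sigma^{-n}\ge1$. First, $Z^{n+1}\le n^{n+1}V^nW\le CV^{n-1}$, so $(V^{2/(n+1)})'\le C\max\phi$. Second,
\[
\frac{\E\sigma^{-n-1}}{\E\sigma^{-n}}\ge(\E\sigma^{-n})^{1/n}\ge\Big(\frac WV\Big)^{1/(n+1)}\ge cW^{2/(n+1)},
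\]
so $(W^{-2/(n+1)})'\ge c\min\phi$. Integrating both inequalities gives $V=t^{n/p+o(1)}$. By (\ref{sandwich}), the depth regions have volume of the same form. In particular the support is unbounded, and Theorem \ref{half}(ii) applies.
\end{proof}

\begin{proof}[Proof of Proposition \ref{shapes}]
Let $r(t)=\exp\int_0^tb^{-2}$. The condition $2bb'\ge1$ makes $r$ concave and gives $b(t)^2\ge t$. So $g(x)=\inf\{t\ge0:x\in r(t)K\}$ is convex, and $f=e^{-g}$ is admissible and integrable. Its support is unbounded exactly when $r$ is. Normalizing $f$ only shifts the levels by a constant. Constants below may depend on $K$ and $b$.

Let $\|\cdot\|_K$ be the gauge of $K$. For $y\in\partial K$ choose a linear map $Q$ from $\R^m$ onto the tangent space at $y$, with $\|y+Qz\|_K=1+|z|^2/2+O(|z|^3)$ near $z=0$, uniformly in $y$. With $b=b(t)$, put
\[
Ax=r(t)\big((1+b^{-2}x_1)y+b^{-1}Qz\big).
\]
For $|x|\le\log^2b$ and $|s|\le b/2$, homogeneity and the bound $|b'|\le1$ give
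\[
\log\frac{\|Ax\|_K}{r(t)}=\frac{q(x)}{b^2}+O\Big(\frac{(1+|x|)^4}{b^3}\Big),\qquad\log\frac{r(t+s)}{r(t)}=\frac s{b^2}+O\Big(\frac{s^2}{b^3}\Big).
\]
Hence $g(Ax)-t=q(x)+O((1+|x|)^4/b)$ in this range, and $\delta(t)=O(1/b)$. By convexity, $g\circ A-t\ge c|x|-C$ on all of $H_0$. The region $|x|>\log^2b$ is therefore negligible, and the Hellinger error on $AH_0$ is $O(1/b)$.

Every half-space of small positive mass has the form $AH_0$. Its mass is comparable to $e^{-t}|\det A|=e^{-t+O(\log t)}$, because $1\le r(t),b(t)\le Ct$. Since $b(t)\ge\sqrt t$ and $|b'|\le1$, changing $t$ by $O(\log t)$ changes both $b$ and $r$ by a factor $1+o(1)$. Thus $\varepsilon(t)=O(1/b(t))$, and $\{D\ge e^{-t}\}$ lies between two dilates $(1\pm o(1))r(t)K$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{An} B. Andrews, Contraction of convex hypersurfaces by their affine normal, \emph{J. Differential Geom.} 43 (1996), 207--230.
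\bibitem{BE} G. Balkema and P. Embrechts, \emph{High Risk Scenarios and Extremes: A Geometric Approach}, European Mathematical Society, 2007.
\bibitem{Ba} Ph. Barbe, Approximation of integrals over asymptotic sets with applications to probability and statistics, arXiv preprint, 2003.
\bibitem{Ca} L. A. Caffarelli, A localization property of viscosity solutions to the Monge--Amp\`ere equation and their strict convexity; Interior $W^{2,p}$ estimates for solutions of the Monge--Amp\`ere equation, \emph{Ann. of Math.} 131 (1990), 129--134 and 135--150.
\bibitem{F} D. J. Fresen, Exponential and Gaussian behavior in the tails of multivariate functions, arXiv:1108.5011.
\bibitem{dHR} L. de Haan and S. Resnick, Second-order regular variation and rates of convergence in extreme-value theory, \emph{Ann. Probab.} 24 (1996), 97--124.
\bibitem{Ha} P. Hall, On the rate of convergence of normal extremes, \emph{J. Appl. Probab.} 16 (1979), 433--439.
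\bibitem{KK} A. Katsevich and A. Katsevich, Asymptotic analysis of rare events in high dimensions, arXiv:2511.13559.
\bibitem{NSW} S. Nagy, C. Sch\"utt and E. M. Werner, Data depth and floating body, arXiv:1809.10925.
\bibitem{Pe} C. M. Petty, Affine isoperimetric problems, \emph{Ann. New York Acad. Sci.} 440 (1985), 113--127.
\bibitem{Sch} R. Schneider, \emph{Convex Bodies: The Brunn--Minkowski Theory}, second edition, Cambridge University Press, 2014.
\bibitem{SKV} S. Singha, M. Kratz and S. Vadlamani, Discriminating tail behavior using halfspace depths: population and empirical perspectives, arXiv:2506.01126.
\bibitem{St} A. Stancu, Centro-affine invariants for smooth convex bodies, arXiv:1011.4980.
\end{thebibliography}

\end{document}
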